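\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\def\EE{\mathsf{E}}
\def\bA{{\bf A}}
\def\bC{{\bf C}}
\def\cV{{\cal V}}
\def\eop{\hfill$\square$\bigskip}

\begin{document}

\title{When is randomization needed in constrained impulse control\\ with convex running costs and fixed impulse costs?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}. We study discounted impulse control, with $J$ constraints, of a non-vanishing $C^2$ vector field $v$ on a convex body in $\RR^n$. The system starts from an idle state and returns to it on leaving the body. An impulse moves it to any point of the body at fixed costs, and the running costs are convex. We prove that randomization is unnecessary in all such problems if and only if $\sqrt{|\xi\cdot v|}$ is convex on every hyperplane section with normal $\xi$. Under this condition, each strategy is dominated, for all convex costs at once, by a strategy which waits and then repeats one cycle. Otherwise, for each $J$, some problem requires a mixture of $J+1$ deterministic stationary strategies. The condition always holds for $n=1$. For $n\ge3$ it means that $v(x)=\sigma^2(x)(b+\lambda x)$ with $\sigma$ positive and convex. The results are applied to inventory models.

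\section{Introduction}\label{s1}

Optimal strategies in control problems with functional constraints are usually randomized, even if the system is deterministic. For impulse control, the linear programming approach of \cite{P,PZlp} yields a randomized stationary strategy. The results of \cite{PZext,PZdual} yield a mixture of $J+1$ deterministic stationary strategies, where $J$ is the number of constraints.

The inventory model solved by Piunovskiy \cite[Section 6]{P} behaves better than this theory predicts. For every value of the constraint constant, it has a deterministic optimal strategy, which repeats one order and, if the constraint is tight, spends some time at zero stock. We ask for which dynamical systems this happens, whatever the convex running costs and the number of constraints may be.

Let the system follow the equation $\dot x=v(x)$ in a convex body in $\RR^n$, where $v$ is of class $C^2$ and has no zeros. As in that example, the system starts from an idle state, and the cost of an impulse does not depend on its size. An impulse can lead to any point of the body. The answer is then the following property of the flux of $v$:
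\[
\sqrt{|\xi\cdot v(x)|}\ \mbox{ is convex on every hyperplane section }\{\xi\cdot x={\rm const}\}.
\]
If it holds, one cycle is sufficient for any number of constraints, and the problem reduces to a convex program in $n+2$ variables (Theorem \ref{t2}). If it fails, the bound $J+1$ is attained for every $J$, and for large $J$ randomization can strictly improve on all deterministic strategies, stationary or not (Theorem \ref{t3}). There is no intermediate case, and the discount factor plays no role.

The closest earlier results are as follows.
\begin{itemize}
\item The articles \cite{P,PZlp,PZext,PZdual} deal with general state spaces and costs. They give no criterion for one deterministic strategy to be sufficient. The example in \cite{P} has one product, constant demand and one linear constraint, and it is solved by computing the Bellman function.
\item Deterministic strategies are sufficient in atomless Markov decision processes \cite{FP}. In the present model, the initial distribution and all the transition probabilities are purely atomic. The familiar argument based on Jensen's inequality does not apply either: the flow is nonlinear, and a fixed cost is not convex.
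\item Optimality of $(s,S)$ strategies for one product without constraints is classical \cite{Scarf}; see \cite{HSZ} for diffusion models. Sahin \cite{Sahin} showed that the cost is pseudoconvex in $S-s$ when the renewal function is concave. That result is a one-dimensional relative of our uniqueness statement, Lemma \ref{l2}.
\item The proof of Lemma \ref{l2} borrows an idea from the proofs of Busemann's theorem \cite{Bus}, of its extensions \cite{Ball,Bob}, and of the Borell--Brascamp--Lieb inequality \cite{Bor,BL}: two integrals are parametrized by a common level. Because of discounting, the suitable level here is the remaining reward.
\end{itemize}
We know of no earlier characterization of the flows for which randomization is unnecessary.

The model is described in Section \ref{s2}. Section \ref{s3} introduces cycles and describes the fields with the above property. The main results are in Sections \ref{s4} and \ref{s5}, and Section \ref{s6} applies them to inventory models. The proofs are collected in the Appendix.

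We write $\eta(h):=\int h\,d\eta$ and $e^{-\infty}:=0$. The Jacobian matrix of $v$ is $Dv$, and $\delta_\gamma$ is the Dirac measure at $\gamma$. A function $g$ is {\sl strongly concave} if $g(x)+\kappa|x|^2$ is concave for some $\kappa>0$.

\section{Model description}\label{s2}

The following objects are fixed throughout:
\begin{itemize}
\item a compact convex set $\bA\subset\RR^n$ with non-empty interior;
\item a vector field $v$, of class $C^2$ in a neighbourhood of $\bA$, with $v(x)\ne0$ for all $x\in\bA$;
\item a discount factor $\alpha>0$.
\end{itemize}
We cut $v$ off away from $\bA$, so that the solution $\psi(x,t)$ of the equation $\dot x=v(x)$ starting from $x$ is defined for all $t\in\RR$. Let $t^*(x):=\inf\{t\ge0:\psi(x,t)\notin\bA\}\in[0,\infty]$.

On leaving $\bA$, the system goes to an additional {\sl idle} state $x_0$ and stays there until the next impulse. In the terminology of \cite{P}, the state space is ${\bf X}:=\{x\in\bA:t^*(x)>0\}\cup\{x_0\}$. The flow is $\phi(x,t):=\psi(x,t)$ if $x\ne x_0$ and $t<t^*(x)$, and $\phi(x,t):=x_0$ otherwise. The action space is $\bA$. An impulse $a$ leads to the state $a$ if $t^*(a)>0$, and to $x_0$ if $t^*(a)=0$. The initial state is $x_0$. For $\bA=[0,L]$ and $v\equiv-D$, this is the inventory flow of \cite{P}, with $x_0$ being zero stock.

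Since the motion is deterministic, a {\sl strategy} $\pi$ amounts to the probability law of the impulse times $0\le T_1\le T_2\le\ldots\le\infty$ and the impulses $A_1,A_2,\ldots\in\bA$. Let $X(t)$ be the resulting process and $X_i$ the state just after the $i$-th impulse, with $X_0:=x_0$ and $T_0:=0$.

\begin{definition}
A strategy is {\sl deterministic} if its law is concentrated on one sequence. It is {\sl deterministic stationary} if $(T_{i+1}-T_i,A_{i+1})=f(X_i)$ for a measurable mapping $f$, whenever $T_i<\infty$. A {\sl mixture} of strategies is a convex combination of their laws.
\end{definition}

For $j=0,1,\ldots,J$, the cost rate is a continuous convex function $h_j\ge0$ on $\bA$ and a constant $c_j\ge0$ at $x_0$. Each impulse costs $K_j\ge0$, and $K_0>0$. Put
\[
N^\pi:=\EE^\pi\Big[\sum_{i=1}^\infty e^{-\alpha T_i}\Big],\qquad
\eta^\pi(\Gamma):=\alpha\,\EE^\pi\Big[\int_0^\infty e^{-\alpha t}\II\{X(t)\in\Gamma\}dt\Big],\quad\Gamma\subset\bA .
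\]
If $N^\pi=\infty$, the main objective is infinite. We therefore consider only strategies with $N^\pi<\infty$; for them, $T_i\to\infty$ almost surely. The total discounted costs are
\begin{equation}\label{e1}
\cV_j(\pi)=K_jN^\pi+\frac1\alpha\,\eta^\pi(h_j)+\frac{c_j}{\alpha}\big(1-\eta^\pi(\bA)\big),
\end{equation}
and the problem is
\begin{equation}\label{e2}
\mbox{Minimize }\cV_0(\pi)\quad\mbox{subject to}\quad\cV_j(\pi)\le d_j,\quad j=1,\ldots,J.
\end{equation}

\begin{definition}
A {\sl problem with convex costs} is problem (\ref{e2}) with any $J$ and any $h_j,c_j,K_j,d_j$ as above. It is {\sl consistent} if some strategy satisfies the constraints. The {\sl Slater condition} holds if some strategy satisfies all of them strictly. The optimal value is denoted by ${\rm val}(\ref{e2})$.
\end{definition}

\section{Reformulation in terms of cycles and auxiliary results}\label{s3}

The set $\bar\bC:=\{(a,\theta)\in\bA\times[0,\infty]:\theta\le t^*(a)\}$ is compact because $\bA$ is closed. For a continuous function $g$ on $\bA$, the function
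\[
G_g(a,\theta):=\int_0^\theta e^{-\alpha t}g(\psi(a,t))\,dt
\]
is continuous on $\bar\bC$.

\begin{definition}
A {\sl cycle} is a pair $\gamma=(a,\theta)\in\bar\bC$ with $\theta>0$, and $\bC$ is the set of cycles. The {\sl arc} of $\gamma$ is the path of $\psi(a,\cdot)$ up to time $\theta$. For $\tau\in[0,\infty]$, the {\sl cyclic strategy} $f^{\tau,\gamma}$ applies the impulse $a$ at the times $\tau,\tau+\theta,\tau+2\theta,\ldots$. For $\tau=\infty$ it applies no impulses and is denoted by $f^\infty$.
\end{definition}

A cyclic strategy is deterministic stationary: take $f(x_0)=(\tau,a)$ and $f(x)=(\theta,a)$ for $x\ne x_0$. For $f=f^{\tau,\gamma}$ we have $N^f=e^{-\alpha\tau}N_\gamma$ and $\eta^f=e^{-\alpha\tau}\eta_\gamma$, where
\[
N_\gamma:=\frac1{1-e^{-\alpha\theta}},\qquad\eta_\gamma(h):=\alpha N_\gamma G_h(\gamma).
\]
Here $\eta_\gamma$ is a probability measure, and $\gamma\mapsto N_\gamma$ has compact sublevel sets in $\bC$.

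Under an arbitrary strategy, the system spends the time $S_i:=\min\{T_{i+1}-T_i,t^*(A_i)\}$ in $\bA$ after the $i$-th impulse. Hence
\begin{equation}\label{e3}
\eta^\pi(h)=\alpha\,\EE^\pi\Big[\sum_ie^{-\alpha T_i}G_h(A_i,S_i)\Big],
\end{equation}
where the terms with $T_i=\infty$ are omitted. The measure on $\bC$ given by
\[
\nu^\pi(\Gamma):=\EE^\pi\Big[\sum_ie^{-\alpha T_i}(1-e^{-\alpha S_i})\II\{(A_i,S_i)\in\Gamma\}\Big]
\]
therefore satisfies
\begin{equation}\label{e4}
\eta^\pi=\int_\bC\eta_\gamma\,\nu^\pi(d\gamma),\qquad\nu^\pi(\bC)=\eta^\pi(\bA)\le1,\qquad\int_\bC N_\gamma\,\nu^\pi(d\gamma)\le N^\pi .
\end{equation}

The next statement is a version of the known result on mixtures \cite{PZext,PZdual}. We include a short proof because the flow $\phi$ is discontinuous.

\begin{proposition}\label{p1}
In every consistent problem with convex costs, a mixture of at most $J+1$ cyclic strategies is optimal.
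\end{proposition}

\begin{condition}\label{c1}
For each $\xi\in\RR^n$, the function $\sqrt{|\xi\cdot v(\cdot)|}$ is convex on every segment in $\bA$ orthogonal to $\xi$.
\end{condition}

Informally, this is the square root of the Economic Order Quantity formula. Suppose one keeps the system near a hyperplane with unit normal $\xi$, using short cycles of duration $\theta$ centred at a point $x$ of the hyperplane. If one pays the distance to the hyperplane and $K$ per impulse, the cost rate is about $|\xi\cdot v(x)|\theta/4+K/\theta$. Its minimum is $\sqrt{K|\xi\cdot v(x)|}$, and Condition \ref{c1} requires this minimum to be convex in $x$.

We call $I_x:=\bA\cap(x+\RR v(x))$ the {\sl chord} through $x\in\bA$.

\begin{lemma}\label{l1}
Let Condition \ref{c1} hold.
\begin{itemize}
\item[(a)] The direction of $v$ is constant on each chord. Thus the chords form a partition of $\bA$, the system moves along them, and $t^*$ is bounded.
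\item[(b)] If $x$ and $y$ lie on different chords, there is a unit vector $\xi\perp y-x$ such that, for all $z\in[x,y]$, we have $v(z)\in{\rm span}\{y-x,\xi\}$ and $\xi\cdot v(z)>0$.
\end{itemize}
\end{lemma}

For $n=1$, Condition \ref{c1} always holds. In higher dimensions, it has the following meaning.

\begin{theorem}\label{t1}
Let $n\ge2$.
\begin{itemize}
\item[(a)] Suppose that, on $\bA$,
\begin{equation}\label{e5}
v(x)=\sigma^2(x)(b+\lambda x),\qquad b\in\RR^n,\quad\lambda\in\RR,\quad\sigma(\cdot)>0 .
\end{equation}
Then Condition \ref{c1} holds if and only if $\sigma$ is convex.
\item[(b)] If $n\ge3$, every field satisfying Condition \ref{c1} has the form (\ref{e5}).
\item[(c)] If $n=2$ and the trajectories of $v$ in $\bA$ are straight, then the field $e^{\Lambda|x|^2}v(x)$ satisfies Condition \ref{c1} for all large $\Lambda$. So, in the plane, the chords need not be parallel or concurrent.
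\item[(d)] An affine field $v(x)=b+Mx$ satisfies Condition \ref{c1} if and only if $M$ is a multiple of the identity matrix.
\end{itemize}
\end{theorem}

\section{First alternative: one cycle is sufficient}\label{s4}

For fixed Lagrange multipliers, the best cycles maximize $G_g$ for some concave function $g$. Randomization can be useful when several cycles are tied. Condition \ref{c1} excludes ties.

\begin{lemma}\label{l2}
Let Condition \ref{c1} hold, let $g$ be a strictly concave $C^1$ function on $\RR^n$, and let $K>0$. If $G_g\le K$ on $\bC$, then $G_g(\gamma)=K$ for at most one cycle $\gamma$.
\end{lemma}

\begin{remark}
Without discounting, and for $v=\sigma^2b$ with $|b|=1$, the maximum of $G_g$ along a chord is the integral of $\max\{g,0\}/\sigma^2$ over that chord. The function $\sigma^2/g$ is convex where $g>0$. Quasi-concavity of such integrals, as functions of the chord, is the endpoint case of the one-dimensional Borell--Brascamp--Lieb inequality.
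\end{remark}

The {\sl moment vector} of a strategy is
\[
m(\pi):=\Big(N^\pi,\ \eta^\pi(\bA),\ \int_\bA x\,\eta^\pi(dx)\Big)\in\RR^{n+2}.
\]
It does not depend on the costs. Let ${\bf M}:=\{m(\pi):\eta^\pi(\bA)>0\}$. This set is convex because strategies can be mixed.

\begin{theorem}\label{t2}
Let Condition \ref{c1} hold.
\begin{itemize}
\item[(a)] For each $m\in{\bf M}$ there is exactly one cyclic strategy $f_m$ with moment vector $m$. For every strategy $\pi$ with $m(\pi)=m$ and every continuous convex function $h$ on $\bA$,
\[
\eta^{f_m}(h)\le\eta^\pi(h).
\]
Thus $\cV_j(f_m)\le\cV_j(\pi)$ for all $j$, in all problems with convex costs simultaneously.
\item[(b)] In every problem with convex costs, the functions $m\mapsto\cV_j(f_m)$ are convex on $\bf M$.
\item[(c)] Every consistent problem with convex costs has an optimal cyclic strategy.
\end{itemize}
\end{theorem}

Consequently, under Condition \ref{c1}, either $f^\infty$ solves a consistent problem (\ref{e2}), or a solution comes from the finite-dimensional convex program
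\[
\mbox{Minimize }\cV_0(f_m)\mbox{ over }m\in{\bf M}\quad\mbox{subject to}\quad\cV_j(f_m)\le d_j,\quad j=1,\ldots,J.
\]

\section{Second alternative: $J+1$ cycles are needed}\label{s5}

Any violation of Condition \ref{c1} produces a continuum of tied cycles.

\begin{lemma}\label{l3}
Suppose Condition \ref{c1} fails. Then there exist a strongly concave function $g:\RR^n\to\RR$, numbers $K,r_0>0$, and a continuous family of cycles $\gamma_r=(a_r,\theta_r)$, $|r|\le r_0$, with the following properties.
\begin{itemize}
\item[(a)] The durations $\theta_r$ are finite and the arcs are pairwise disjoint.
\item[(b)] $G_g\le K$ on $\bC$, and $G_g(\gamma_r)=K$ for all $r$.
\item[(c)] If $G_g(\gamma)=K$ and the arc of $\gamma$ is contained in the arc of $\gamma_r$, then $\gamma=\gamma_r$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{t3}
Suppose Condition \ref{c1} fails. There is a constant $c>0$, depending only on $\bA$, $v$ and $\alpha$, such that for each $J\ge1$ some problem with convex costs and $J$ constraints satisfies the Slater condition and has the following properties.
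\begin{itemize}
\item[(a)] No mixture of $J$ or fewer deterministic stationary strategies is optimal.
\item[(b)] If $1\le M\le c(J+1)$, the infimum of $\cV_0$ over the feasible mixtures of $M$ deterministic strategies, stationary or not, is strictly larger than ${\rm val}(\ref{e2})$.
\end{itemize}
\end{theorem}

Theorems \ref{t2} and \ref{t3} together give the announced characterization.

\begin{corollary}\label{cor1}
For $\bA$, $v$ and $\alpha$ as in Section \ref{s2}, the following statements are equivalent.
\begin{itemize}
\item[(i)] Condition \ref{c1} holds.
\item[(ii)] Every consistent problem with convex costs has an optimal cyclic strategy.
\item[(iii)] For some $J\ge1$, every consistent problem with convex costs and $J$ constraints is solved by a mixture of at most $J$ deterministic stationary strategies.
\item[(iv)] In every consistent problem with convex costs, the infimum of $\cV_0$ over the feasible deterministic strategies equals ${\rm val}(\ref{e2})$.
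\end{itemize}
\end{corollary}

\begin{remark}\label{r2}
The optimal strategy and the strictly feasible strategy constructed for Theorem \ref{t3} are mixtures of cyclic strategies. Hence both theorems remain valid in any smaller class of strategies containing those mixtures. If all the components of $v$ are negative, cyclic strategies only add stock, so one may prohibit disposal.
\end{remark}

\section{Inventory models}\label{s6}

{\sl One product.} Let $\bA=[0,L]$ and $v(x)=-D(x)$, where the demand rate $D(\cdot)>0$ is of class $C^2$. The constants $c_j$ are the shortage cost rates. Theorem \ref{t2} and Remark \ref{r2} give the following statement.

\begin{corollary}\label{cor2}
Let the initial stock be zero. For any capacity $L$, any such demand rate and any number of constraints, a consistent problem with convex costs has an optimal strategy of the following form: wait for a time $\tau\in[0,\infty]$, order up to a level $S$, and then order up to $S$ each time the stock reaches a level $s\in[0,S)$.
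\end{corollary}

In Theorem 5(a) of \cite{P}, the holding budget $d$ is at most a critical value $d_c$, and the optimal strategy waits before every order of size $a_{g_c}$. Its measure $\nu^\pi$ equals $(d/d_c)\delta_\gamma$ with $\gamma=(a_{g_c},a_{g_c}/D)$. The cyclic strategy with the same moment vector waits only once, for the time $\alpha^{-1}\ln(d_c/d)$, and has the same costs. In both strategies, waiting takes the place of a mixture with $f^\infty$. Theorem \ref{t2} shows that no other mixing can be useful.

{\sl Deteriorating products.} Let $n\ge2$ products be replenished together, with one setup cost per delivery, and let
\[
\dot x_k=-D_k-\lambda_kx_k,\qquad D_k>0,\quad\lambda_k\ge0,\quad0\le x_k\le L_k .
\]
When one product runs out, the operation stops and the remaining stock is written off. The convex cost rates may couple the products. By Theorem \ref{t1}(d) and Corollary \ref{cor1}, randomization is unnecessary in all such problems if and only if $\lambda_1=\ldots=\lambda_n$. If two of the rates differ, however slightly, the bound $J+1$ is attained for every $J$.

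{\sl Stock-dependent demand.} Let $n\ge2$, let $\bA$ lie in the open positive orthant, and let $\dot x_k=-D_k(x_1+\ldots+x_n)^\beta$ with $D_k>0$. By Theorem \ref{t1}(a), Condition \ref{c1} holds if and only if $\beta\le0$ or $\beta\ge2$. It also holds for a well-mixed tank drained at a constant rate $D$, where $\dot x=-Dx/(x_1+\ldots+x_n)$.

\section{Conclusion}\label{s7}

In the model of Section \ref{s2}, the number of deterministic stationary strategies that must be mixed in the worst problem with $J$ constraints is either $1$ for all $J$, or $J+1$ for all $J$. Convexity of the square root of the flux separates the two cases. In the first case, $n+2$ moments of a strategy determine a cyclic strategy which is at least as good for all convex costs.

Fields with zeros, initial states other than the idle one, and impulse costs depending on the size of the impulse are not covered.

\section*{Appendix}

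\noindent\underline{Proof of Proposition \ref{p1}.} Write $\cV=(\cV_0,\ldots,\cV_J)$. Let $Z\subset[0,\infty)^{J+1}$ consist of the vectors $z$ such that $z\ge\cV(f)$ componentwise for some cyclic strategy $f$.

The set $Z$ is closed. Indeed, let $z^k\to z$ with $z^k\ge\cV(f^{\tau_k,\gamma_k})$, and assume $\tau_k\to\tau\in[0,\infty]$. If $\tau=\infty$, then $z\ge\cV(f^\infty)$ by (\ref{e1}). If $\tau<\infty$, then $N_{\gamma_k}$ is bounded because $K_0>0$. So $z\ge\cV(f^{\tau,\gamma})$ for a limit point $\gamma\in\bC$ of the cycles $\gamma_k$.

The convex hull $\hat Z$ of $Z$ is closed as well. Write the terms of a convergent sequence as convex combinations of $J+2$ points of $Z$, and pass to a subsequence along which the weights converge. The points with positive limiting weights are bounded, and the other terms are non-negative. So the limit dominates a point of $\hat Z$, and hence belongs to $\hat Z$.

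By (\ref{e1}) and (\ref{e4}),
\[
\cV(\pi)\ge\int_\bC\cV(f^{0,\gamma})\,\nu^\pi(d\gamma)+(1-\nu^\pi(\bC))\cV(f^\infty),
\]
so $\cV(\pi)\in\hat Z$ for all $\pi$. Conversely, each point of $\hat Z$ dominates the cost vector of a mixture. Therefore $({\rm val}(\ref{e2}),d_1,\ldots,d_J)$ is a boundary point of $\hat Z$. By Carath\'eodory's theorem in a supporting hyperplane, it is a convex combination of at most $J+1$ points of $Z$. \eop

\noindent\underline{Proof of Lemma \ref{l1}.} We first show that
\begin{equation}\label{e6}
Dv(x)e\in{\rm span}\{e,v(x)\},\qquad x\in\bA,\quad e\in\RR^n .
\end{equation}
Let $x$ be an interior point, and let $\xi$ be orthogonal to $e$ and $v(x)$. The function $s\mapsto\sqrt{|\xi\cdot v(x+se)|}$ is convex, hence Lipschitz, near $s=0$, and it vanishes at $s=0$. Thus $\xi\cdot v(x+se)=O(s^2)$ and $\xi\cdot Dv(x)e=0$. This proves (\ref{e6}) in the interior. The identities $v\wedge(Dv)v=0$ and $e\wedge v\wedge(Dv)e=0$ extend to the boundary by continuity. As $v\ne0$, they give (\ref{e6}) there too.

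(a) Put $\hat v:=v/|v|$. By (\ref{e6}), $(D\hat v)\hat v=0$ on $\bA$. Let $e:=\hat v(x)$ and $\zeta(s):=\hat v(x+se)-e$ for $x+se\in I_x$. Then $\zeta'=(D\hat v)e=-(D\hat v)\zeta$ and $\zeta(0)=0$, so $\zeta\equiv0$. Hence $I_z=I_x$ for all $z\in I_x$. The direction $\hat v$ is also constant along a trajectory while it stays in $\bA$. So the system runs along its chord, at speed at least $\min_\bA|v|>0$, and leaves $\bA$ at the end of the chord.

(b) Let $e:=y-x$, and let $P$ be the orthogonal projection onto the hyperplane orthogonal to $e$. If $Pv(z)=0$ for some $z\in[x,y]$, then $x,y\in I_z$, contrary to the assumption. By (\ref{e6}), the derivative of the non-zero vector $Pv(x+se)$ with respect to $s$ is parallel to that vector. So its direction $\xi$ does not depend on $s\in[0,1]$. \eop

\noindent\underline{Proof of Theorem \ref{t1}.} (a) On a segment orthogonal to $\xi$, the product $\xi\cdot(b+\lambda x)$ is constant. So $\sqrt{|\xi\cdot v|}$ is a constant multiple of $\sigma$ there, and convexity of $\sigma$ is sufficient. If the segment is not parallel to $v$, one can choose $\xi$ so that the multiple is positive. Every segment in $\bA$ is a limit of such segments, and $\sigma$ is continuous. Hence convexity is necessary.

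(b) Consider the lines containing the chords as lines in the projective space. By Lemma \ref{l1}(b), any two of them are coplanar, so they meet. Take two distinct lines, with common point $p$, spanning a plane $\Sigma$. A line of the family not contained in $\Sigma$ meets both, so it passes through $p$. Such a line exists because $n\ge3$. A line of the family contained in $\Sigma$ must meet it, so it also passes through $p$.

If $p$ is at infinity, $v$ is parallel to a fixed vector. Otherwise $v(x)$ is parallel to $x-p$, and $p\notin\bA$ because distinct chords are disjoint. In both cases the scalar factor is continuous and non-zero, so it has constant sign. This gives (\ref{e5}).

(c) Let $^\perp$ denote rotation by $\pi/2$. Since $|\hat v|=1$ and $(D\hat v)\hat v=0$ on $\bA$, we have $(D\hat v)e=({\rm div}\,\hat v)(e\cdot\hat v^\perp)\hat v^\perp$. For a unit vector $e$, the function $\omega(s):=e^\perp\cdot\hat v(x+se)$ therefore satisfies
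\[
\omega'=-({\rm div}\,\hat v)(e\cdot\hat v)\,\omega .
\]
On a segment in $\bA$, either $\omega\equiv0$, or $\omega$ has no zeros. In the latter case, the second derivative of $\ln|e^\perp\cdot v|=\ln|v|+\ln|\omega|$ is bounded by a constant independent of the segment. For large $\Lambda$, the function $|e^\perp\cdot e^{\Lambda|x|^2}v|^{1/2}$ is then log-convex, hence convex, on the segment.

(d) The square root of the absolute value of an affine function is convex on an interval only if that function is constant. So Condition \ref{c1} means that $\xi\cdot Me=0$ whenever $\xi\perp e$. In other words, every non-zero vector is an eigenvector of $M$. \eop

\noindent\underline{Proof of Lemma \ref{l2}.} {\sl Step 1: the remaining reward decreases.} Let $G_g(a,\theta)=K$. The duration $\theta$ is finite by Lemma \ref{l1}(a). For $0\le t\le\theta$, put
\[
x(t):=\psi(a,t),\qquad Y(t):=G_g(x(t),\theta-t),\qquad k(t):=-Y'(t)=g(x(t))-\alpha Y(t).
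\]
We have $Y(t)\le K=Y(0)$. The equality $K=G_g(a,t)+e^{-\alpha t}Y(t)$ gives $Y(t)\ge0=Y(\theta)$. Hence $k(0)\ge0$ and $k(\theta)\ge0$. Next,
\[
\big(e^{-\alpha t}k(t)\big)'=e^{-\alpha t}\,|v(x(t))|\ \nabla g(x(t))\cdot\hat v(a).
\]
The last scalar product strictly decreases in $t$, because $x(t)$ moves along a line and $g$ is strictly concave. So $e^{-\alpha t}k(t)$ first strictly increases and then strictly decreases, one of these phases possibly being absent. Therefore
\begin{equation}\label{e7}
g(a)\ge\alpha K,\qquad g(x(t))\ge k(t)>0\quad\mbox{for }0<t<\theta .
\end{equation}
In particular, $Y$ is a decreasing bijection of $[0,\theta]$ onto $[0,K]$.

Now let $G_g(a_i,\theta_i)=K$ for $i=0,1$.

{\sl Step 2: $a_0$ and $a_1$ lie on the same chord.} We may assume that $a_1=\psi(a_0,r)$ with $0\le r\le t^*(a_0)$. If $r>0$, then $g>\alpha K$ strictly between $a_0$ and $a_1$ by (\ref{e7}). This gives
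\[
G_g(a_0,r+\theta_1)>(1-e^{-\alpha r})K+e^{-\alpha r}K=K,
\]
which is impossible. So $a_0=a_1$. By (\ref{e7}), $g$ is positive inside the longer of the two arcs, and hence $\theta_0=\theta_1$.

{\sl Step 3: $a_0$ and $a_1$ lie on different chords.} We construct a cycle with $G_g>K$. Let $a:=(a_0+a_1)/2$, and let $\ell$ be the line containing $I_a$. By Lemma \ref{l1}(b), the chords $I_{a_0}$, $I_{a_1}$ and the line $\ell$ lie in one plane, and $a_0,a_1$ are strictly on opposite sides of $\ell$. Distinct chords are disjoint and $\ell\cap\bA=I_a$. So $\ell$ strictly separates $I_{a_0}$ from $I_{a_1}$ in that plane.

For $y\in[0,K]$, let $p_i(y)$ be the point of the $i$-th arc at which the remaining reward $Y$ equals $y$. By Step 1, $p_i$ is continuous on $[0,K]$, and on $(0,K)$
\[
p_i'=-\frac{v(p_i)}{k_i},\qquad k_i:=g(p_i)-\alpha y>0 .
\]
The segment $[p_0(y),p_1(y)]$ meets $\ell$ at a single point
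\[
p(y)=\lambda_0(y)p_0(y)+\lambda_1(y)p_1(y)\in I_a,\qquad\lambda_0,\lambda_1>0,\quad\lambda_0+\lambda_1=1 .
\]
These functions are continuous on $[0,K]$ and of class $C^1$ on $(0,K)$, and $p(K)=a$. Since $p$ stays on $I_a$, we can write $p'=-\beta v(p)$ with a continuous scalar function $\beta$. Thus
\begin{equation}\label{e8}
\beta v(p)=\lambda_0\frac{v(p_0)}{k_0}+\lambda_1\frac{v(p_1)}{k_1}-\lambda_1'\,(p_1-p_0).
\end{equation}

Fix $y\in(0,K)$. Take $\xi$ from Lemma \ref{l1}(b) for the points $p_0(y),p_1(y)$, and put $w:=\xi\cdot v$. This function is positive on the segment joining them. Multiply (\ref{e8}) by $\xi$, and apply the Cauchy--Schwarz inequality and then Condition \ref{c1}:
\[
\beta w(p)=\lambda_0\frac{w(p_0)}{k_0}+\lambda_1\frac{w(p_1)}{k_1}
\ge\frac{\big(\lambda_0\sqrt{w(p_0)}+\lambda_1\sqrt{w(p_1)}\big)^2}{\lambda_0k_0+\lambda_1k_1}
\ge\frac{w(p)}{\lambda_0k_0+\lambda_1k_1}.
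\]
By strict concavity, $0<\lambda_0k_0+\lambda_1k_1<g(p)-\alpha y$. Hence
\begin{equation}\label{e9}
\beta>0,\qquad\beta\,g(p)>1+\alpha y\beta\qquad\mbox{on }(0,K).
\end{equation}

As $y$ decreases from $K$ to $0$, the point $p(y)$ thus moves from $a$ along $I_a$ in the direction of the flow. So $p(y)=\psi(a,t(y))$, where $t(y):=\int_y^K\beta(s)\,ds\le t^*(a)$. By (\ref{e9}),
\[
G_g(a,t(0))=\int_0^Ke^{-\alpha t(y)}g(p(y))\beta(y)\,dy
>\int_0^Ke^{-\alpha t(y)}\big(1+\alpha y\beta(y)\big)dy
=\Big[ye^{-\alpha t(y)}\Big]_0^K=K .
\]
This contradicts the assumption $G_g\le K$. \eop

\noindent\underline{Proof of Theorem \ref{t2}.} (a) Let $\eta^\pi(\bA)>0$. Define $\tau$ by $e^{-\alpha\tau}=\eta^\pi(\bA)$, and put $\bar\nu:=e^{\alpha\tau}\nu^\pi$. By (\ref{e4}), $\bar\nu$ is a probability measure on $\bC$.

{\sl Step 1: a dominating cycle.} Choose strictly convex $C^1$ functions $u_1,u_2,\ldots$ on $\RR^n$ whose restrictions are uniformly dense among the continuous convex functions on $\bA$. (Mollify maxima of finitely many affine functions and add small multiples of $|x|^2$.) Put $F_0(\gamma):=N_\gamma$ and $F_j(\gamma):=\eta_\gamma(u_j)$ for $j\ge1$. Note that $\bar\nu(F_0)<\infty$. For $k\ge1$ and probability measures $\nu$ on $\bC$, let
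\[
\Phi_k(\nu):=\sum_{j=0}^k\exp\big\{k\,[\nu(F_j)-\bar\nu(F_j)]\big\}.
\]
This functional is lower semicontinuous in the weak topology. Its sublevel sets are tight because $F_0$ has compact sublevel sets. So it has a minimizer $\nu_k$, and $\Phi_k(\nu_k)\le\Phi_k(\bar\nu)=k+1$.

Let $b_j>0$ be the $j$-th term of $\Phi_k(\nu_k)$, and put $F:=\sum_{j=0}^kb_jF_j$ and $\rho:=\nu_k(F)$. Differentiating $\Phi_k((1-s)\nu_k+s\delta_\gamma)$ at $s=0$ shows that $F(\gamma)\ge\rho$ for all $\gamma\in\bC$. Hence $\nu_k$ is concentrated on the set $\{F=\rho\}$. With $K:=b_0/\alpha$ and $g:=\rho-\sum_{j=1}^kb_ju_j$, we have
\[
F(\gamma)-\rho=\alpha N_\gamma\big(K-G_g(\gamma)\big).
\]
By Lemma \ref{l2}, the set $\{F=\rho\}$ is a single cycle $\gamma_k$. Thus $\nu_k=\delta_{\gamma_k}$, and
\[
F_j(\gamma_k)\le\bar\nu(F_j)+\frac{\ln(k+1)}k,\qquad j=0,1,\ldots,k .
\]
By the case $j=0$, the cycles $\gamma_k$ have a limit point $\gamma'=(a',\theta')\in\bC$. Passing to the limit and using (\ref{e4}), we obtain
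\begin{equation}\label{e10}
N_{\gamma'}\le e^{\alpha\tau}N^\pi,\qquad\eta_{\gamma'}(h)\le e^{\alpha\tau}\eta^\pi(h)\quad\mbox{for all continuous convex }h .
\end{equation}
For affine $h$, the second inequality is an equality. So $\eta_{\gamma'}$ and $e^{\alpha\tau}\eta^\pi$ have the same barycentre.

{\sl Step 2: matching the moments.} By (\ref{e10}), there is $\theta\in(0,\theta']$ with $(1-e^{-\alpha\theta})^{-1}=e^{\alpha\tau}N^\pi$. Consider the cycles $\gamma(r):=(\psi(a',r),\theta)$ for $0\le r\le\theta'-\theta$. The measure $\eta_{\gamma(r)}$ is $\eta_{\gamma'}$ conditioned on the arc of $\gamma(r)$. Its barycentre moves continuously along the chord. It is not ahead of the barycentre of $\eta_{\gamma'}$ when $r=0$, and not behind it when $r=\theta'-\theta$. Choose $\gamma=\gamma(r)$ for which the two barycentres coincide. Then $m(f^{\tau,\gamma})=m(\pi)$.

We compare $\eta_\gamma$ with $\eta_{\gamma'}$ by the usual cut argument \cite{KN}. Let $\Gamma$ be the arc of $\gamma$ and let $h$ be convex. Subtracting an affine function from $h$ does not change $\eta_{\gamma'}(h)-\eta_\gamma(h)$. So we may assume that $h$ vanishes at both ends of $\Gamma$. Then $h\le0$ on $\Gamma$ and $h\ge0$ on the rest of the chord, and
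\[
\eta_{\gamma'}(h)\ge\eta_{\gamma'}(\Gamma)\,\eta_\gamma(h)\ge\eta_\gamma(h).
\]
Together with (\ref{e10}), this gives $\eta^f(h)\le\eta^\pi(h)$ for $f=f^{\tau,\gamma}$. The inequalities for $\cV_j$ follow from (\ref{e1}).

{\sl Step 3: uniqueness.} For $\tau<\infty$, the moment vector of $f^{\tau,(a,\theta)}$ determines $\tau$, $\theta$ and the barycentre of $\eta_{(a,\theta)}$. The barycentre lies on $I_a$, so it determines this chord. For fixed $\theta$, the barycentre moves strictly forward as $a$ moves forward along the chord. Hence $a$ is determined as well.

(b) The mixture $\pi$ of $f_m$ and $f_{m'}$ with weights $1-s$ and $s$ has moment vector $(1-s)m+sm'$. By (a),
\[
\cV_j(f_{(1-s)m+sm'})\le\cV_j(\pi)=(1-s)\cV_j(f_m)+s\cV_j(f_{m'}).
\]

(c) By Proposition \ref{p1}, there is an optimal strategy $\pi$. If $\eta^\pi(\bA)>0$, then $f_{m(\pi)}$ is optimal by (a). Otherwise $f^\infty$ is optimal by (\ref{e1}). \eop

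\noindent\underline{Proof of Lemma \ref{l3}.} {\sl Step 1: choice of coordinates.} There are a unit vector $\xi$ and a segment orthogonal to it, parametrized by length $r\in[r_-,r_+]$, on which $\sigma:=\sqrt{|\xi\cdot v|}$ somewhere exceeds its affine interpolant $\ell$. After a small contraction towards an interior point, the segment lies in the interior of $\bA$. For small $\kappa>0$, the function $\sigma-\ell-\kappa(r-r_-)(r_+-r)$ has a positive maximum at an interior point of the segment. There $\sigma>0$, so $\sigma$ is of class $C^2$ nearby, and $\sigma''\le-2\kappa$.

Take that point as the origin of orthonormal coordinates $(r,s,z)\in\RR\times\RR\times\RR^{n-2}$, with the $r$-axis along the segment and the $s$-axis along $\pm\xi$. (If $n=2$, the variable $z$ is absent.) With the right choice of sign, for some $r_1>0$,
\[
v(r,0,0)=\big(v_1(r),\sigma^2(r),b(r)\big),\qquad\sigma(r)>0,\quad\sigma''(r)<0\qquad\mbox{for }|r|\le2r_1,
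\]
and all these points $(r,0,0)$ are interior points of $\bA$.

{\sl Step 2: a rescaled flow box.} Let $E_\varepsilon(r,s,z):=(r,\varepsilon s,\varepsilon z)$ and $U:=\{(r,u,z):|r|<r_1,\ |u|<2,\ |z|<1\}$. Define
\[
\Psi_\varepsilon(r,u,z):=E_\varepsilon^{-1}\psi\big((r,0,\varepsilon z),\ \varepsilon u/\sigma(r)\big).
\]
Write $\psi(x,t)=x+t\bar v(x,t)$, where $\bar v(x,t):=\int_0^1v(\psi(x,\lambda t))\,d\lambda$ is of class $C^2$. This representation shows that, as $\varepsilon\downarrow0$, the mappings $\Psi_\varepsilon$ converge in $C^2$, near the closure of $U$, to the diffeomorphism
\[
\Psi_0(r,u,z):=\big(r,\ u\sigma(r),\ z+ub(r)/\sigma(r)\big).
\]
Hence $\Psi_\varepsilon$ is a diffeomorphism of $U$ onto its image for small $\varepsilon$. Each compact subset of $\Psi_0(U)$ lies in $\Psi_\varepsilon(U)$ for small $\varepsilon$, and on it $\Psi_\varepsilon^{-1}\to\Psi_0^{-1}$ in $C^2$.

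{\sl Step 3: a concave function.} Let
\[
F(u):=\int_u^1(1-y^2)\,dy=\tfrac13(1-u)^2(2+u)=\tfrac43-\tfrac13(1+u)^2(2-u).
\]
On $(-2,2)$ we have $0\le F\le\frac43$, with $F=0$ only at $u=1$ and $F=\frac43$ only at $u=-1$. For small $\varepsilon\ge0$, define $g_\varepsilon$ on $\Psi_\varepsilon(U)$ by
\[
g_\varepsilon\big(\Psi_\varepsilon(r,u,z)\big):=\sigma(r)(1-u^2)+\alpha\varepsilon F(u)-|z|^2 .
\]
Explicitly, $g_0(r,s,z)=\sigma-s^2/\sigma-|z-sb/\sigma^2|^2$. The set $\Gamma:=\{\Psi_0(0,u,0):|u|\le1\}$ is a straight segment. At its point with parameter $u$, the second derivative of $g_0$ in the direction $(\dot r,\dot s,\dot z)$ equals
\[
(1+u^2)\sigma''\dot r^2-\frac2\sigma(\dot s-u\sigma'\dot r)^2-2\Big|\dot z-\frac b{\sigma^2}\dot s-u\sigma\Big(\frac b{\sigma^2}\Big)'\dot r\Big|^2 .
\]
This quadratic form is negative definite. Let $B_1\subset B_2$ be the closed neighbourhoods of $\Gamma$ of two different small radii. They are convex, and we may assume that $B_2\subset\Psi_0(U)$ and that the Hessian of $g_0$ is negative definite on $B_2$. By Step 2, we can fix $\varepsilon>0$ and then $r_0\in(0,r_1)$ so that
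\begin{itemize}
\item $B_2\subset\Psi_\varepsilon(U)$ and the Hessian of $g_\varepsilon$ is negative definite on $B_2$;
\item the open set $O:=E_\varepsilon\Psi_\varepsilon(U)$ lies in $\bA$;
\item $\Psi_\varepsilon(r,u,0)\in B_1$ for $|r|\le r_0$ and $|u|\le1$.
\end{itemize}

{\sl Step 4: verification.} Use $(r,u,z)\in U$ as coordinates on $O$, through the mapping $E_\varepsilon\Psi_\varepsilon$. Along the flow, $r$ and $z$ are constant and $du/dt=\sigma(r)/\varepsilon$. For $|r|\le r_0$, let $\gamma_r$ be the cycle from $(r,-1,0)$ to $(r,1,0)$, so that $\theta_r=2\varepsilon/\sigma(r)$. Property (a) is clear.

Put $W:=\varepsilon F(u)$ and $K:=4\varepsilon/3$. On $O$,
\[
\alpha W-v\cdot\nabla W=g_\varepsilon\circ E_\varepsilon^{-1}+|z|^2 .
\]
Multiply $W$ by a smooth function with values in $[0,1]$ which has compact support in $O$ and equals $1$ near $E_\varepsilon B_2$. We obtain a $C^1$ function on $\RR^n$, still denoted by $W$, with $0\le W\le K$.

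The function $g_\varepsilon\circ E_\varepsilon^{-1}$ is strongly concave on the compact convex set $E_\varepsilon B_2$. Extend it from this set to a strongly concave function on $\RR^n$: add a small multiple of $|x|^2$, take the infimum of the tangent affine functions, and subtract that multiple again. Let $g$ be this extension minus $\Lambda\,{\rm dist}(x,E_\varepsilon B_1)$, where $\Lambda>0$. Then $g$ is strongly concave. The distance is bounded away from zero outside $E_\varepsilon B_2$, so for large $\Lambda$
\[
g\le\alpha W-v\cdot\nabla W\quad\mbox{on }\bA,
\]
with equality on the arcs of all the cycles $\gamma_r$. Integration along a cycle gives
\[
G_g(a,\theta)\le W(a)-e^{-\alpha\theta}W(\psi(a,\theta))\le K,
\]
where the second term is zero if $\theta=\infty$. For $\gamma_r$, both inequalities are equalities. This proves (b).

Finally, let the arc of $(a,\theta)$ lie in the arc of $\gamma_r$. Then $\theta<\infty$, and $G_g(a,\theta)=K$ forces $W(a)=K$ and $W(\psi(a,\theta))=0$. So the cycle runs from $u=-1$ to $u=1$, which proves (c). \eop

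\noindent\underline{Proof of Theorem \ref{t3}.} Take $g$, $K$ and the cycles from Lemma \ref{l3}, and put $c:=\frac12\min_r(1-e^{-\alpha\theta_r})>0$. Select $J+1$ of these cycles, denoted by $\gamma^0,\ldots,\gamma^J$, with arcs $\Gamma^0,\ldots,\Gamma^J$. The arcs are disjoint and compact. So there are smooth functions $\varphi_0,\ldots,\varphi_J\ge0$ on $\RR^n$ with $\sum_j\varphi_j=1$ and $\varphi_j=1$ on $\Gamma^j$. There is also a smooth function $\chi\ge0$ which vanishes exactly on $\bigcup_j\Gamma^j$.

{\sl The problem.} Let $K_j:=K$ and $c_j:=\rho+1$ for all $j$, and let
\[
h_0:=\rho-g+\delta\chi-\delta\sum_{j=1}^J\varphi_j,\qquad h_j:=\rho-g+\delta\chi+\delta\varphi_j,\quad j=1,\ldots,J .
\]
Since $g$ is strongly concave, we can fix $\delta>0$ so small that these functions are convex on $\bA$. We then fix $\rho>0$ so large that they are non-negative on $\bA$. Put $d_j:=(\rho+\delta q_j)/\alpha$. Here $q=(q_0,\ldots,q_J)$ is a probability vector, to be specified below, with
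\begin{equation}\label{e11}
0<q_j<\frac2{J+1},\qquad j=0,1,\ldots,J .
\end{equation}

The function $H:=K-G_g+\delta G_\chi$ is continuous and non-negative on the compact set $\bar\bC$. If $H(a,\theta)=0$, then $G_g(a,\theta)=K$, so $\theta>0$. Moreover, the arc of $(a,\theta)$ lies in $\bigcup_j\Gamma^j$ and, being connected, in one set $\Gamma^j$. By Lemma \ref{l3}(b,c), the zeros of $H$ are therefore exactly $\gamma^0,\ldots,\gamma^J$. Put
\[
R(\pi):=1-\eta^\pi(\bA)+\alpha\,\EE^\pi\Big[\sum_ie^{-\alpha T_i}H(A_i,S_i)\Big]\ge0 .
\]
By (\ref{e1}) and (\ref{e3}),
\[
\alpha\cV_0(\pi)=\rho+R(\pi)-\delta\sum_{j=1}^J\eta^\pi(\varphi_j),\qquad
\alpha\cV_j(\pi)=\rho+R(\pi)+\delta\,\eta^\pi(\varphi_j),\quad j\ge1 .
\]
For $\pi=f^{0,\gamma^i}$ we have $R(\pi)=0$ and $\eta^\pi(\varphi_j)=\II\{i=j\}$. In particular, $f^{0,\gamma^0}$ satisfies all the constraints strictly.

Let $V^*:=(\rho-\delta\sum_{j=1}^Jq_j)/\alpha$. Then
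\begin{equation}\label{e12}
\alpha\big(\cV_0(\pi)-V^*\big)=R(\pi)+\delta\sum_{j=1}^J\big(q_j-\eta^\pi(\varphi_j)\big).
\end{equation}
For a feasible strategy, every term on the right is non-negative. The mixture of the strategies $f^{0,\gamma^j}$ with weights $q_j$ is feasible and makes all these terms zero. So ${\rm val}(\ref{e2})=V^*$, and every optimal strategy satisfies $R(\pi)=0$ and $\eta^\pi(\varphi_j)=q_j$ for all $j=0,\ldots,J$.

(a) Let $f$ be deterministic stationary with $R(f)=0$. It spends no time in the idle state and uses only the cycles $\gamma^j$. Its sequence of impulses is thus determined by the first cycle and by a mapping of $\{0,\ldots,J\}$ into itself giving the next cycle. So the vectors $(\eta^f(\varphi_j))_{j=0}^J$ of such strategies form a finite set $Q$, which does not depend on $q$.

The convex hull of at most $J$ points of $Q$ has dimension at most $J-1$. The probability vectors satisfying (\ref{e11}) form a non-empty open subset of a $J$-dimensional simplex. We choose $q$ in this subset and outside all those hulls.

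Now consider an optimal mixture of deterministic stationary strategies with positive weights. Since $R\ge0$ is affine under mixing, every component has $R=0$. So $q$ is a convex combination of the corresponding points of $Q$, and there are at least $J+1$ components.

(b) Suppose that $\pi_k$ are feasible mixtures of $M$ deterministic strategies with $\cV_0(\pi_k)\to V^*$. By (\ref{e12}), $R(\pi_k)\to0$ and $\eta^{\pi_k}(\varphi_j)\to q_j$ for $j\ge1$. The same holds for $j=0$ because $\eta^{\pi_k}(\bA)\to1$.

The mixture $\pi_k$ has a component $\pi'_k$ of weight at least $1/M$, and $R(\pi'_k)\le MR(\pi_k)\to0$. Let $t_k$ be its first impulse time. Since $R(\pi_k')\ge1-e^{-\alpha t_k}$, we have $t_k\to0$. Let $\gamma_k'\in\bar\bC$ be its pair $(A_1,S_1)$. Since $R(\pi_k')\ge\alpha e^{-\alpha t_k}H(\gamma_k')$, we have $H(\gamma_k')\to0$. Along a subsequence, $\gamma_k'$ therefore converges to one of the cycles $\gamma^j$. By (\ref{e3}) and the definition of $c$,
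\[
q_j=\lim_k\eta^{\pi_k}(\varphi_j)\ge\frac1M\lim_k\alpha e^{-\alpha t_k}G_{\varphi_j}(\gamma_k')=\frac{\alpha G_{\varphi_j}(\gamma^j)}M\ge\frac{2c}M .
\]
If $M\le c(J+1)$, this contradicts (\ref{e11}). \eop

\begin{thebibliography}{99}
\bibitem{Ball} K. Ball, Logarithmically concave functions and sections of convex sets in $\RR^n$, {\it Studia Math.} 88 (1988), 69--84.
\bibitem{Bob} S. G. Bobkov, Convex bodies and norms associated to convex measures, {\it Probab. Theory Related Fields} 147 (2010), 303--332.
\bibitem{Bor} C. Borell, Convex set functions in $d$-space, {\it Period. Math. Hungar.} 6 (1975), 111--136.
\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, {\it J. Funct. Anal.} 22 (1976), 366--389.
\bibitem{Bus} H. Busemann, A theorem on convex bodies of the Brunn--Minkowski type, {\it Proc. Natl. Acad. Sci. USA} 35 (1949), 27--31.
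\bibitem{FP} E. A. Feinberg and A. Piunovskiy, Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria, {\it SIAM J. Control Optim.} 57 (2019), 163--191.
\bibitem{HSZ} K. L. Helmes, R. H. Stockbridge and C. Zhu, A weak convergence approach to inventory control using a long-term average criterion, arXiv:1702.01041 (2017).
\bibitem{KN} S. Karlin and A. Novikoff, Generalized convex inequalities, {\it Pacific J. Math.} 13 (1963), 1251--1279.
\bibitem{P} A. Piunovskiy, Constrained optimal impulse control and inventory model, arXiv:2602.07178 (2026).
\bibitem{PZlp} A. Piunovskiy and Y. Zhang, Linear programming approach to optimal impulse control problems with functional constraints, arXiv:1910.01098 (2019).
\bibitem{PZext} A. Piunovskiy and Y. Zhang, Extreme occupation measures in Markov decision processes with an absorbing state, {\it SIAM J. Control Optim.} 62 (2024), 65--90.
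\bibitem{PZdual} A. Piunovskiy and Y. Zhang, Primal-dual programs for the constrained optimal impulse control: discounted model, arXiv:2504.18387 (2025).
\bibitem{Sahin} I. Sahin, On the objective function behavior in $(s,S)$ inventory models, {\it Oper. Res.} 30 (1982), 709--724.
\bibitem{Scarf} H. Scarf, The optimality of $(S,s)$ policies in the dynamic inventory problem, in: {\it Mathematical Methods in the Social Sciences}, Stanford University Press, 1960, 196--202.
\end{thebibliography}

\end{document}
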